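\documentclass[conference,10pt]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bj}{{\bar\jmath}}

\begin{document}
\title{A Short Proof of the Inner Bound for Key Agreement over a
State-Dependent 3-Receiver Broadcast Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the inner bound of Bahrami, Bereyhi, Salehkalaibar
and Aref for agreeing on one common key and two private keys over a broadcast
channel with an eavesdropper. The alphabets are finite, the i.i.d.\ state is
known non-causally to the transmitter, there is no public channel, and secrecy
is in the weak sense. The transmitter selects Slepian--Wolf bin indices by a
race of exponential clocks. All sequences then remain exactly i.i.d., and one
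formula for the entropy of random bin indices replaces the covering argument
and all the equivocation estimates. The proof covers the whole stated region,
including the cases in which a constraint on the state holds with equality or
a rate expression is negative.
\end{abstract}

\section{Introduction}
Shannon's study of ciphers \cite{shannon} made the secret key the basic
resource of information-theoretic security. Maurer \cite{maurer} and Ahlswede
and Csisz\'ar \cite{ac} showed how to extract keys from correlated
observations by public discussion. In the simplest scheme of this kind, one
random bin index of an i.i.d.\ sequence is published for Slepian--Wolf decoding
\cite{sw}, and a second one is the key. Khisti \emph{et al.} \cite{kdw}
obtained keys without discussion over a wiretap channel whose state is known to
the transmitter. Bahrami \emph{et al.} \cite[Theorem~1]{bbsa} extended that
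bound to two legitimate receivers, with a common key and two private keys.
Their argument uses a superposition codebook, the covering and packing lemmas,
and a separate chain of equivocation estimates for each key. Each chain ends in
an appeal to a list-size bound of the kind proved in \cite{ek}. Covering and
packing need the constraints on the state to be strict, although the theorems
of \cite{kdw} and \cite{bbsa} allow equality.

We know of no later proof of this particular theorem, but several general
methods are close to it. The closest is the output statistics of random binning
of Yassaee \emph{et al.} \cite{osrb}, from which we take the idea of binning
nested i.i.d.\ sequences. There, the public index is replaced by a uniform
shared variable. This produces a second protocol, to which reliability and
secrecy are transferred by a total variation approximation, again under strict
inequalities. Bunin \emph{et al.} \cite{bunin} treat one legitimate receiver
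with the likelihood encoder and strong soft covering. Li and El~Gamal
\cite{sfrl} and Li and Anantharam \cite{pml} shorten the Gelfand--Pinsker proof
by sampling the auxiliary sequence through the Poisson functional
representation, which on a finite set is a race of exponential clocks.

In this paper the race is run on the Slepian--Wolf bin index. Three
observations then give the theorem.
\begin{itemize}
\item \emph{The law is exact.} There is one protocol, and its sequences are
i.i.d. No covering lemma or approximation of distributions is needed.
\item \emph{The public index is almost free.} Given the clocks, it has entropy
$o(n)$. A receiver whose output depends on the channel input can be sent the
index. Any other receiver can compute it.
\item \emph{One formula gives all the bounds.} The entropy of random bin
indices accounts for the state constraints, secrecy and uniformity. There are
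no auxiliary rates to eliminate.
\end{itemize}

Our contribution is this combination. The two lemmas are known in substance,
and we prove both in full. Lemma~\ref{lem:bin} joins the Jensen argument of
privacy amplification \cite{bbcm,hayashi} to a decomposition over subsets as in
\cite{osrb}. Lemma~\ref{lem:race} and inequality \eqref{eq:clock} are forms of
estimates in \cite{sfrl}. The only coding theorem we quote is the ordinary one
\cite[Theorem~7.7.1]{ct}: over a discrete memoryless channel, every rate below
capacity is achievable with vanishing maximal error probability.

Section~II fixes the model, Section~III states the bound, and Section~IV
proves it.

\section{Problem Definition}
All alphabets are finite and logarithms are to base two. For an index set $T$,
we write $A_T=(A_i)_{i\in T}$ for random variables and
$r_T=\sum_{i\in T}r_i$ for numbers. The index $j$ ranges over $\{1,2\}$, and
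$\bj=3-j$. A distribution $p$ evaluated on sequences means its memoryless
extension.

The channel $p(y_1,y_2,z|x,s)$ is memoryless. Its state is i.i.d.\ with law
$p(s)$, and we discard states of probability zero. From $S^n$ and private
randomness, the transmitter produces the input $X^n$ and keys $K_0,K_1,K_2$,
where $K_i$ takes at most $2^{nR_i}$ values. (Equivalently, it draws the keys
first and then $X^n$ given the keys and $S^n$.) Receiver $j$ estimates
$(K_0,K_j)$ from $Y_j^n$, and the eavesdropper sees $Z^n$. Let $P_e$ be the
probability that some estimate is wrong.

\begin{definition}\label{def}
A triple $(R_0,R_1,R_2)$ of nonnegative rates is achievable if, for each
$\epsilon>0$ and all large $n$, some protocol has $P_e<\epsilon$ and
\begin{align*}
I(K_0,K_1,K_2;Z^n)&<n\epsilon,\\
I(K_j;Y_\bj^n)&<n\epsilon, && j=1,2,\\
H(K_i)&>n(R_i-\epsilon), && i=0,1,2.
\end{align*}
\end{definition}

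\section{Main Results}
The following is \cite[Theorem~1]{bbsa}.

\begin{theorem}[Inner Bound]\label{thm}
Fix a distribution of the form
\begin{align}
&p(s)\,p(u_0|s)\,p(u_1|s,u_0)\,p(u_2|s,u_0)\nonumber\\
&\qquad\times p(x|s,u_0,u_1,u_2)\,p(y_1,y_2,z|x,s).\label{eq:law}
\end{align}
Put $m=\min_j I(U_0;Y_j)$ and $a_j=I(U_j;Y_j|U_0)$, and assume that
\begin{equation}
m\ge I(U_0;S),\qquad a_j\ge I(U_j;S|U_0),\quad j=1,2.\label{eq:state}
\end{equation}
Then a nonnegative triple is achievable whenever, for $j=1,2$,
\begin{align}
R_j&\le[a_j-I(U_j;Y_\bj,U_\bj|U_0)]^+,\label{eq:rj}\\
R_0&\le[m-I(U_0;Z)]^+,\label{eq:r0}\\
R_0+R_j&\le[m+a_j-I(U_0,U_j;Z)]^+,\label{eq:r0j}\\
R_0+R_1+R_2&\le[m+a_1+a_2-I(U_1;U_2|U_0)\nonumber\\
&\qquad-I(U_0,U_1,U_2;Z)]^+,\label{eq:r012}
\end{align}
where $[x]^+=\max\{x,0\}$.
\end{theorem}

The proof is in Section~IV-B. It reads each rate bound as a conditional entropy
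minus the Slepian--Wolf rates. The constraints \eqref{eq:state} say that bin
indices at those rates are almost independent of the state, so they can be
almost fixed in advance.

\emph{Remark 1:} Equality in \eqref{eq:state} cannot always be removed by
perturbing the distribution. If $Y_1=Y_2=S$ and $Z$ is constant, equality holds
for every choice of auxiliary variables, and the theorem gives $R_0=H(S)$.

\emph{Remark 2:} The keys constructed below also satisfy
$H(K_0,K_1,K_2)\ge n(R_0+R_1+R_2)-o(n)$. They are therefore mutually
independent in the normalized sense of Definition~\ref{def}.

\section{Proofs}
We first compute the entropy of random labels and the cost of a race. We then
build and analyze the protocol.

\subsection{Two Lemmas}
\begin{lemma}\label{lem:bin}
Let $\cI$ be a finite set, and let $(A_\cI^n,V^n)$ consist of $n$ i.i.d.\
copies of $(A_\cI,V)$. For each $i\in\cI$, a table $f_i$ gives every sequence
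$a_i^n$ a uniform label of $\ell_i=nr_i+o(n)$ bits. All entries of
$f=(f_i)$ are independent of each other and of $(A_\cI^n,V^n)$. Put
$L_i=f_i(A_i^n)$.

(a) We have $H(L_\cI|V^n,f)=nG(r)+o(n)$, where
\[
G(r)=\min_{T\subseteq\cI}\{H(A_T|V)+r_{\cI\setminus T}\}.
\]

(b) Split $L_i=(B_i,K_i)$ into $nc_i+o(n)$ and $nR_i+o(n)$ bits. Suppose that
every $T\subseteq\cI$ satisfies
\begin{equation}
R_T=0\quad\text{or}\quad R_T+c_T\le H(A_T|V).\label{eq:cond}
\end{equation}
Then $H(K_\cI|B_\cI,V^n,f)\ge nR_\cI-o(n)$.
\end{lemma}

\begin{IEEEproof}
(a) The upper bound holds because $f$, $A_T^n$ and $L_{\cI\setminus T}$
determine $L_\cI$. For the lower bound, write the entropy as $\E[-\log Q]$,
where
\[
Q=\sum_{a_\cI^n}p(a_\cI^n|V^n)\,
\mathbf 1\{f_i(a_i^n)=f_i(A_i^n)\text{ for all }i\}.
\]
If $a_i^n=A_i^n$ exactly for $i\in T$, the indicator has mean
$2^{-\ell_{\cI\setminus T}}$ over $f$. Hence
\[
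\E[Q\mid A_\cI^n,V^n]\le\sum_{T\subseteq\cI}
p(A_T^n|V^n)\,2^{-\ell_{\cI\setminus T}},
\]
and Jensen's inequality gives
\[
\E[-\log Q]\ge
\E\min_T\{-\log p(A_T^n|V^n)+\ell_{\cI\setminus T}\}-|\cI|.
\]
Each $-\log p(A_T^n|V^n)$ has mean $nH(A_T|V)$ and variance $O(n)$, so the
right side is $nG(r)+o(n)$.

(b) By (a), applied to $L_\cI$ and to $B_\cI$, the entropy in question is
$n(G(c+R)-G(c))+o(n)$. Consider the term of $G(c+R)$ indexed by $T$. If
$R_T=0$, it equals the same term of $G(c)$ plus $R_\cI$. Otherwise it is at
least $c_\cI+R_\cI$, and $c_\cI\ge G(c)$. Thus $G(c+R)\ge G(c)+R_\cI$.
\end{IEEEproof}

\begin{lemma}\label{lem:race}
Give the elements $b$ of an $N$-element set independent exponential clocks
$\omega_b$ of mean one. For a distribution $P$ on this set, define the
\emph{winner} $B=\arg\min_b\omega_b/P(b)$ and its \emph{rank}
$J=|\{b:\omega_b\le\omega_B\}|$. Then $B$ has law $P$, and
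\[
\E\log J\le\log N-H(P)+1.
\]
\end{lemma}

\begin{IEEEproof}
For $P(b)>0$,
\[
\Pr\{B=b,\ \omega_b\in dt\}
=e^{-t}\prod_{b'\ne b}e^{-tP(b')/P(b)}dt=e^{-t/P(b)}dt.
\]
So $\Pr\{B=b\}=P(b)$ and $\E[\omega_b|B=b]=P(b)$. Given $B=b$ and
$\omega_b=t$, every other clock is conditioned only to exceed a threshold, so
it is below $t$ with probability at most $1-e^{-t}\le t$. Therefore
$\E[J|B=b]\le1+NP(b)$, which gives $\E[J/(NP(B))]\le2$. Take logarithms and
apply Jensen's inequality.
\end{IEEEproof}

\subsection{Proof of Theorem \ref{thm}}
For each of the three layers, let $A_i$ be the variable to be binned, $D_i$ the
transmitter's side information, and $c_i$ the Slepian--Wolf rate:
\begin{align*}
A_0&=U_0, & D_0&=S, & c_0&=\max\nolimits_j H(U_0|Y_j),\\
A_j&=(U_0,U_j), & D_j&=(S,U_0), & c_j&=H(U_j|U_0,Y_j).
\end{align*}
Since $c_0=H(U_0)-m$ and $c_j=H(U_j|U_0)-a_j$, the constraints
\eqref{eq:state} become
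\begin{equation}
c_i\le H(U_i|D_i)=H(A_i|D_i),\qquad i=0,1,2.\label{eq:feas}
\end{equation}
The rate bounds give condition \eqref{eq:cond} for the three pairs
\begin{equation}
(\cI,V)=(\{0,1,2\},Z),\quad (\{j\},(Y_\bj,U_0,U_\bj)).\label{eq:pairs}
\end{equation}
Indeed, each bracket in \eqref{eq:rj}--\eqref{eq:r012} equals
$H(A_T|V)-c_T$, with $T=\{j\}$ in \eqref{eq:rj}, and with $V=Z$ and $T\ni0$ in
\eqref{eq:r0}--\eqref{eq:r012}. For $V=Z$ and nonempty $T\not\ni0$, the
condition follows from that for $T\cup\{0\}$, because $A_T$ contains $U_0$.

\emph{Codebook Generation}: Draw tables $f=(f_0,f_1,f_2)$ as in
Lemma~\ref{lem:bin}. Each label in $f_i$ consists of a bin index of
$\beta_i=\lceil nc_i+n^{2/3}\rceil$ bits and a key of $\lfloor nR_i\rfloor$
bits. Independently, give every bin of every layer its own exponential clock,
and let $\Omega$ be the collection of clocks. All parties know $(f,\Omega)$,
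which will be fixed at the end.

\emph{Encoding and Key Generation}: For $i=0,1,2$ in turn, the transmitter
draws $U_i^n$ from $p(u_i^n|D_i^n)$ in two steps.
\begin{enumerate}
\item It computes the law of the bin index of $A_i^n$ under
$p(u_i^n|D_i^n)$. It takes $B_i$ to be the winner for this law among the clocks
of layer $i$, and $J_i$ to be its rank.
\item With private randomness, it draws $U_i^n$ from $p(u_i^n|D_i^n)$
conditioned on $A_i^n$ lying in bin $B_i$.
\end{enumerate}
It reads $K_i$ from $f_i(A_i^n)=(B_i,K_i)$. Finally, it draws $X^n$ privately
from $p(x^n|S^n,U_0^n,U_1^n,U_2^n)$ and sends it.

The clocks of layer $i$ are independent of $f$ and of everything generated
before that layer. By Lemma~\ref{lem:race}, for every value of $f$, the
sequences are therefore exactly i.i.d.\ with law \eqref{eq:law}. In particular
they are independent of $f$, and Lemma~\ref{lem:bin} applies to them.

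Lemma~\ref{lem:bin}(a) with $\cI=\{i\}$ and \eqref{eq:feas} give
$H(B_i|D_i^n,f)=nc_i+o(n)$. So, by Lemma~\ref{lem:race},
\begin{equation}
\E\log J_i\le\beta_i-H(B_i|D_i^n,f)+1=o(n).\label{eq:rank}
\end{equation}
By Markov's inequality, there are integers $t_n\to\infty$ with $t_n=o(n)$ such
that the three ranks fit into $t_n$ bits with probability tending to one.
Also $H(J_i)\le1+2\,\E\log J_i$, since $\sum_{k\ge1}1/(2k^2)<1$. The ranks and
clocks determine $B=(B_0,B_1,B_2)$, so
\begin{equation}
H(B|\Omega)=o(n).\label{eq:small}
\end{equation}

\emph{Decoding}: Fix receiver $j$. It treats layer $i=0$ with side information
$C_0=Y_j$, and then layer $i=j$ with $C_j=(Y_j,U_0)$. In both layers
$H(U_i|C_i)\le c_i$. It obtains $B_i$ in one of two ways.

\emph{Case 1: $p(y_j|x,s)$ depends on $x$.} Choose $x,x',s^*$ such that the
laws of $Y_j$ given $(x,s^*)$ and $(x',s^*)$ differ. Signal $0$ by sending $x$.
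Signal $1$ by sending $x'$ in state $s^*$ and $x$ in all other states. This is
a memoryless channel to receiver $j$ with two distinct rows, so its capacity is
positive. The transmitter uses it to send the ranks, or a fixed word if they do
not fit into $t_n$ bits. This takes $O(t_n)=o(n)$ additional channel uses, and
the receiver learns $B$ with probability tending to one.

\emph{Case 2: $p(y_j|x,s)$ does not depend on $x$.} Now
$(U_0,U_j)\to S\to Y_j$ is a Markov chain. With \eqref{eq:feas}, this gives
\[
H(U_i|C_i)\le c_i\le H(U_i|D_i)=H(U_i|C_i,D_i)\le H(U_i|C_i).
\]
Equality holds throughout, so almost surely
\[
p(u_i|C_i)=p(u_i|C_i,D_i)=p(u_i|D_i)\quad\text{for all }u_i.
\]
Thus $C_i^n$ tells the receiver the law used in step 1. It runs the same race
and finds $B_i$ itself.

Given $B_i$, the receiver looks for the unique $u_i^n$ that puts $A_i^n$ in bin
$B_i$ and satisfies
\[
-\log p(u_i^n|C_i^n)\le nc_i+\tfrac12n^{2/3}.
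\]
The true sequence passes this test with probability tending to one, by
Chebyshev's inequality. At most $2^{nc_i+n^{2/3}/2}$ sequences pass it. Since
$f$ is independent of $(U_i^n,C_i^n)$, each false one shares the true bin with
probability $2^{-\beta_i}$. So a false one is found with probability at most
$2^{-n^{2/3}/2}$. The receiver reads $K_0$ and $K_j$ from the tables. A union
bound over the first step that fails gives $P_e\to0$.

\emph{Analysis of Secrecy}: Let $(\cI,V)$ be any of the three pairs in
\eqref{eq:pairs}. Lemma~\ref{lem:bin}(b) gives
\begin{equation}
H(K_\cI|V^n,B,f)\ge nR_\cI-o(n).\label{eq:sec}
\end{equation}
For $\cI=\{j\}$, we have used that $B_0$ and $B_\bj$ are functions of
$(V^n,f)$.

It remains to reveal the clocks. Let $\Lambda$ consist of $S^n$, the
transmitter's private randomness and the noise of the first $n$ channel uses.
Then $\Lambda$ is independent of $(f,\Omega)$. The clocks act only through $B$,
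so $(K_\cI,V^n)$ is a function of $(\Lambda,B,f)$. Hence, by \eqref{eq:small},
\begin{align}
I(K_\cI;\Omega|V^n,B,f)&\le I(\Lambda;\Omega|B,f)
\le I(\Lambda;\Omega,B|f)\nonumber\\
&=I(\Lambda;B|\Omega,f)\le H(B|\Omega)=o(n).\label{eq:clock}
\end{align}
Let $W$ denote all outputs of the additional channel uses. It is generated from
$(B,\Omega)$ by fresh states and noise, so it reveals nothing further once
$(B,\Omega)$ is given. Combining \eqref{eq:sec} and \eqref{eq:clock}, and then
dropping $B$ from the conditioning, we get
\begin{equation}
nR_\cI-H(K_\cI|V^n,W,f,\Omega)\le o(n).\label{eq:final}
\end{equation}

\emph{Selection of a Code}: For each value of $(f,\Omega)$, add $P_e$ to the
three deficits $R_\cI-\frac1nH(K_\cI|V^n,W)$, all computed given that value.
The four terms are nonnegative, and their sum has mean $o(1)$ by
\eqref{eq:final}. Fix a value for which the sum is at most its mean. Since
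$(f,\Omega)$ is independent of the states, the noise and the private
randomness, this defines a protocol with no shared randomness. It has
$P_e\to0$ and, for all three pairs,
\[
nR_\cI-o(n)\le H(K_\cI|V^n,W)\le H(K_\cI)\le nR_\cI.
\]
Thus $I(K_\cI;V^n,W)=o(n)$, which gives the three secrecy conditions. The pair
with $\cI=\{0,1,2\}$ gives Remark~2. As $H(K_i)\le nR_i$ for each $i$, it also
gives $H(K_i)\ge nR_i-o(n)$.

The protocol occupies $n+o(n)$ channel uses. For a prescribed length $n'$, take
the largest $n$ that fits and fill the remaining uses with a fixed input. Then
$n/n'\to1$, and all conditions of Definition~\ref{def} hold for large $n'$.
\hfill$\blacksquare$

\end{document}
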